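# A Criterion for the Existence of Predictive Complexity with a Given Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary on-line prediction game is known to have a universal algorithm, optimal to within an additive constant, precisely when it is mixable (Kalnishkan, Vovk, Vyugin). In other games the constant has to give way to a term that grows with the number of trials. In this paper we find how fast this term must grow. To every game on a finite or countable alphabet we attach a rate $\rho(n)$ determined by the geometry of its superpredictions. A computable sublinear term $f(n)$ is attainable if and only if $\rho(n)=O(f(n))$ and the superpredictions can be enumerated. We also describe all possible sublinear rates and show that each of them occurs in a binary game.

## 1 Introduction

We study algorithms that receive letters $\omega_1,\omega_2,\ldots$ one at a time and have to forecast each letter before it is revealed. The forecasts are scored by a loss function $\lambda$. The question is how close a single algorithm, allowed to improve its results forever, can come to all the others.

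For the logarithmic loss it can come within an additive constant, by Levin's construction of the a priori semimeasure [ZL70]. Vovk and Watkins [VW98] extended this to mixable games. The loss of their universal algorithm is called *predictive complexity*. Kalnishkan, Vovk, and Vyugin [KVV04] proved the converse for binary games equipped with a suitable oracle: without mixability, no constant suffices.

This leaves open what does suffice. Kalnishkan and Vyugin studied *weak* complexities, in which the constant is replaced by a function of the number of trials $n$. They proved in [KV02a] that many games have complexity up to $\sqrt n$. In [KV02b] they ruled out some weak complexities for certain games and showed that the upper and lower bounds meet for the absolute-loss game.

The main result of this paper is a necessary and sufficient condition for the existence of complexity up to a given function $f$. It covers unbounded losses and countable alphabets, and it makes no computability assumption on the game. For every computable game with finitely many outcomes it gives the best accuracy to within a constant factor. The criterion of [KVV04] is the case of two outcomes and $f=1$.

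## 2 Preliminaries

### 2.1 Games and Superpredictions

A *game* $\mathfrak G=\langle\Omega,\Gamma,\lambda\rangle$ consists of an outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to(-\infty,+\infty]$. Here $\Omega$ is $\{0,\ldots,d-1\}$ with $d\ge2$, or $\{0,1,2,\ldots\}$. As in [KVV04], $\lambda$ is bounded below, and some $\gamma_0\in\Gamma$ has finite loss on every outcome.

A *superprediction* is a vector $s\in(-\infty,+\infty]^\Omega$ such that $s\ge\lambda(\cdot,\gamma)$ for some $\gamma$. Inequalities and operations on vectors are coordinatewise. We take the set $S$ of superpredictions to be closed under coordinatewise convergence. This holds when $\Gamma$ is compact and each $\lambda(\omega,\cdot)$ is continuous. For finite $\Omega$ it involves no loss of generality (see Appendix A).

Adding an integer to $\lambda$ affects none of the properties studied below, so in general arguments we assume $\lambda\ge0$. Then $S$ is a compact subset of the metrizable space $[0,+\infty]^\Omega$.

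Strings over $\Omega$ are written in bold, and $\Lambda$ is the empty string. For a vector $s$ and a string $\boldsymbol y=\omega_1\ldots\omega_n$ put $|\boldsymbol y|=n$ and
$$s[\boldsymbol y]=s(\omega_1)+\dots+s(\omega_n).$$

A vector $g$ is *elementary* if finitely many of its coordinates are rational and the others equal $+\infty$. It is *admissible* if, in addition, some $s\in S$ satisfies $s(\omega)<g(\omega)$ wherever $g(\omega)$ is finite. Admissible vectors are superpredictions. The game is *enumerable* if they form a recursively enumerable set.

### 2.2 Superloss Processes and Predictive Complexity

A *process* is a function $L:\Omega^*\to(-\infty,+\infty]$ such that $L(\Lambda)=0$ and for every $\boldsymbol x$ there is $s\in S$ with
$$L(\boldsymbol x\omega)\ge L(\boldsymbol x)+s(\omega)\quad\text{for all }\omega\in\Omega. \tag{1}$$
A *superloss process* [VW98] is a process that is semicomputable from above. This means that the set of pairs $(\boldsymbol x,q)$ with $q$ rational and $L(\boldsymbol x)<q$ is recursively enumerable.

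Throughout, $f$ maps the positive integers to $[1,+\infty)$. A superloss process $\mathcal K$ is a *complexity up to $f$* if for every superloss process $L$ there is a constant $C$ such that
$$\mathcal K(\boldsymbol x)\le L(\boldsymbol x)+Cf(|\boldsymbol x|)\quad\text{for all }\boldsymbol x\ne\Lambda. \tag{2}$$
Complexity up to $1$ is ordinary predictive complexity.

### 2.3 Mixability and the Rate of a Game

For $r>0$ and $w\in[0,1]$ let
$$M_r^w(a,b)=-r\ln\left(we^{-a/r}+(1-w)e^{-b/r}\right),\qquad M_r=M_r^{1/2}.$$
This mean is non-decreasing in $a$ and $b$. By the power mean inequality it is also non-decreasing in $r$. Define the *defect* and the *rate* of the game by
$$\Delta(r)=\inf\{\delta\ge0\mid M_r(s,t)+\delta\in S\text{ for all }s,t\in S\}, \tag{3}$$
$$\rho(n)=\inf_{r\ge1}\bigl(r+n\Delta(r)\bigr). \tag{4}$$
Both may be infinite. A finite infimum in (3) is attained because $S$ is closed. The defect is an additive relative of Vovk's constant $c(\beta)$ [Vov98] and is akin to the mixability gap of [REGK14].

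The functions $\Delta(r)$ and $\rho(n)/n$ are non-increasing, and $\rho(n)$ is non-decreasing.

A game is *mixable* if the set $\{e^{-s/r}\mid s\in S\}$ is convex for some $r$. A closed set is convex as soon as it contains midpoints, so this amounts to $\Delta(r)=0$.

Consequently, *a game is mixable if and only if its rate is bounded*. One direction is immediate from (4). For the other, if $\rho(n)<c$ for all $n$, then $\Delta(c)<c/n$ for all $n$.

## 3 The Main Result and the Idea of the Proof

**Theorem 1.** *Let $\mathfrak G$ be a game with a finite or countable outcome space. Let $f$ be semicomputable from above, with $\inf_n f(n)/n=0$. Complexity up to $f$ exists if and only if $\mathfrak G$ is enumerable and*
$$\rho(n)=O(f(n)).$$
*The 'only if' part holds without the semicomputability of $f$.*

The 'only if' part is proved in Appendices B–D and the 'if' part in Appendix E.

Call a game with finitely many outcomes *computable* if $\Gamma=[0,1]^k$ and the functions $e^{-\lambda(\omega,\cdot)}$ are computable. For these games all conditions on $f$ can be dropped, as we show in Section 5.

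**Corollary 1.** *Let $\mathfrak G$ be a computable game with finitely many outcomes and let $f$ be arbitrary. Complexity up to $f$ exists if and only if $\rho(n)=O(f(n))$.*

Taking $f=1$ in Theorem 1 extends the mixability criterion to infinite alphabets.

**Corollary 2.** *A game with a finite or countable outcome space has predictive complexity if and only if it is enumerable and mixable.*

Let us outline the argument. Merging two processes by means of $M_r$ costs about $r$ once and about $\Delta(r)$ on every trial. Formula (4) balances these costs. To build a complexity we merge all superloss processes, two at a time, and let $r$ grow with the length of the string.

For the converse, suppose that $\mathcal K$ is a complexity up to $f$. We let a competitor copy $\mathcal K$ until a code word $\boldsymbol z$ has been read and then repeat a superprediction named by $\boldsymbol z$. The competitor loses nothing against $\mathcal K$ while reading $\boldsymbol z$, and one constant in (2) serves all code words.

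For strings of length $n$, code words of length $O(\log n)$ can name sufficiently good substitutes for any two superpredictions. Thus $\mathcal K$ supplies a way of competing with any two constant strategies for at least $n/2$ trials at a cost of $O(f(n))$. A hypothesis testing argument turns this into a bound on the defect. Its constants do not depend on the number of outcomes, which allows the alphabet to be infinite.

## 4 Rates

### 4.1 Examples

For finite $a$ and $b$ we have
$$M_r(a,b)=\frac{a+b}2-r\ln\cosh\frac{a-b}{2r}. \tag{5}$$
Recall that $\ln\cosh x\le x^2/2$ for all $x$, and $\ln\cosh x\ge x^2/3$ for $|x|\le1$.

If $0\le\lambda\le B$ and $S$ is convex, then (5) gives $\Delta(r)\le B^2/(8r)$, so $\rho(n)=O(\sqrt n)$. In the binary absolute-loss game the points $(0,1)$ and $(1,0)$ show that $\Delta(r)\ge1/(12r)$ for $r\ge1$. Its rate is therefore of order $\sqrt n$, in agreement with [KV02a, KV02b].

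Now let the curvature of the boundary of $S$ vanish at a single point. Take a rational $\alpha>2$, $\Gamma=[-1,1]$, and
$$\lambda(0,\gamma)=\gamma+|\gamma|^\alpha/\alpha,\qquad \lambda(1,\gamma)=-\gamma+|\gamma|^\alpha/\alpha .$$
For $r\ge1$,
$$\max_{0\le u\le1}\left(\frac{u^2}{3r}-\frac{u^\alpha}{\alpha}\right)\le\Delta(r)\le\max_{u\ge0}\left(\frac{2u^2}{r}-\frac{u^\alpha}{\alpha}\right).$$
For the lower bound, mix the predictions $\pm u$ and note that $s(0)+s(1)\ge0$ on $S$. For the upper bound, compare the mixture of $\gamma\pm u$ with $\gamma$. The two losses differ by at most $4u$, and Clarkson's inequality gives $(|\gamma+u|^\alpha+|\gamma-u|^\alpha)/2\ge|\gamma|^\alpha+u^\alpha$.

Both bounds have order $r^{-\alpha/(\alpha-2)}$. By Corollary 1, the best accuracy in this game has order $n^{(\alpha-2)/(2\alpha-2)}$.

### 4.2 A Characterization of Rates

Up to constant factors, the monotonicity properties noted in Subsection 2.3 are the only restrictions on a sublinear rate.

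**Theorem 2.** *Let $h(n)\ge1$ be non-decreasing, and let $h(n)/n$ be non-increasing and tend to $0$. There is a binary game such that*
$$h(n)/4\le\rho(n)\le3h(n)\quad\text{for all }n.$$
*If $h$ is computable, then, for every $f$, this game has complexity up to $f$ if and only if $h(n)=O(f(n))$.*

The proof is in Appendix F. In particular, the best accuracy of a binary game can have order $\ln\ln n$, $\ln n$, $n^{2/3}$, or $n/\ln n$.

## 5 Computability

Theorem 1 and its proof remain valid relative to any oracle. Enumerability is thus the one thing an oracle has to provide.

To compare this with [KVV04], suppose that $\Omega$ is finite and $\Delta(r)\to0$ as $r\to\infty$. Then
$$\text{for all }s\in S\text{ and }\varepsilon>0\text{ there is an everywhere finite }t\in S\text{ with }t\le s+\varepsilon. \tag{6}$$
Indeed, by Lemma 2 in Appendix A we can take $t=M_r^w(s,\lambda(\cdot,\gamma_0))+2\Delta(r)$, first choosing $r$ large and then $w<1$ close to $1$.

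Under (6), enumerability says that the finite rational points in the interior of $S$ can be listed. This is ensured by the first of the oracle requirements in [KVV04]. Corollary 2 therefore contains the main theorem of that paper and dispenses with the requirements concerning derivatives.

*Proof of Corollary 1.* Let the integer $B$ exceed every $\lambda(\omega,\gamma_0)$. Then $\rho(n)\le1+Bn$, and $B|\boldsymbol x|$ is a complexity up to $n$. So both conditions hold if $\inf_n f(n)/n>0$.

Suppose that this infimum is $0$. The 'only if' part follows from Theorem 1. For the converse, let $\rho=O(f)$. Then $\inf_n\rho(n)/n=0$, so $\Delta(r)\to0$ and (6) holds. The game is enumerable, because admissibility can be witnessed by rational points of $\Gamma$. It remains to show that $\rho$ is semicomputable from above, since Theorem 1 then applies with $\rho$ in place of $f$.

Given rational $r\ge1$ and $\delta>0$, consider the sets
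$$\{(\gamma,\gamma')\in\Gamma^2\mid M_r(\lambda(\cdot,\gamma),\lambda(\cdot,\gamma'))+\delta>g\},$$
where $g$ ranges over the everywhere finite admissible vectors. If they cover $\Gamma^2$, then $\Delta(r)\le\delta$. If $\Delta(r)<\delta$, they cover $\Gamma^2$ by (6). The sets are uniformly effectively open, and a covering of a cube by such sets is eventually detected. Hence $\Delta(r)$ is semicomputable from above, uniformly in rational $r$. Since $\Delta$ is monotone, rational $r$ suffice in (4). □

For general games the semicomputability of $f$ cannot be omitted from the 'if' part of Theorem 1.

**Theorem 3.** *There is an enumerable game with a countable outcome space that satisfies $\rho(n)=o(n)$ and has no complexity up to $\rho$.*

This is proved in Appendix G. For such games we do not determine exactly which non-semicomputable accuracies are attainable.

## Appendix A: Closure, Limits and Unequal Weights

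We first explain why $S$ may be taken closed when $\Omega$ is finite. If $s\in\overline S$ and $\varepsilon>0$, then $s+\varepsilon\in S$. Hence $S$ and $\overline S$ have the same defect and the same admissible vectors. Moreover, if $L$ is a superloss process for $\overline S$, then $L(\boldsymbol x)+1-2^{-|\boldsymbol x|}$ is one for $S$.

So for finite $\Omega$, Theorem 1 holds as stated for non-closed $S$, and Corollary 2 holds with mixability referring to $\overline S$. In the binary case $S$ is mixable exactly when $\overline S$ is [KVV04, Lemma 2].

**Lemma 1.** *The pointwise limit of a non-increasing sequence of processes is a process.*

*Proof.* Fix $\boldsymbol x$ and let $s_k$ satisfy (1) for the $k$th process. By compactness, a subsequence of $s_k$ converges in $S$. Addition is continuous on $[0,+\infty]$, so (1) passes to the limit. □

The next lemma is analogous to the stability of midpoint convexity for functions [NN93].

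**Lemma 2.** *If $\Delta(r)<+\infty$, then $M_r^w(s,t)+2\Delta(r)\in S$ for all $s,t\in S$ and $w\in[0,1]$.*

*Proof.* Put $\kappa=e^{-\Delta(r)/r}$ and
$$W=\bigl\{z\in[0,+\infty)^2\bigm| z_1e^{-s/r}+z_2e^{-t/r}=e^{-u/r}\text{ for some }u\in S\bigr\}.$$
This set is closed and contains $e_1=(1,0)$ and $e_2=(0,1)$. Together with any point it contains all smaller non-negative points. By (3), $z,z'\in W$ implies $\kappa(z+z')/2\in W$.

Let $Q=\{z\ge0\mid z_1+z_2\le\kappa^2\}$, and let $\ell$ be the largest distance from a point of $Q$ to $W$. Take $z\in Q$. If both its coordinates are at most $\kappa/2$, then $z\in W$. Otherwise $z=\kappa(e_i+z')/2$ for some $i$ and some $z'\ge0$ with $z'_1+z'_2\le2\kappa-1\le\kappa^2$. Then $z'\in Q$, and so $z$ lies within $\ell/2$ of $W$.

Hence $\ell=0$ and $Q\subseteq W$. In particular $\kappa^2(w,1-w)\in W$, which is the assertion. □

## Appendix B: Enumerability and Convexity

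For a finite non-empty $F\subseteq\Omega$ let
$$S_F=\{u\in\mathbb R^F\mid s\le u\text{ on }F\text{ for some }s\in S\}.$$
This set is non-empty, and it is closed because $S$ is compact. The next proof adapts the construction of a bad string in [KVV04, Lemma 6].

**Lemma 3.** *Let $\mathcal K$ be a complexity up to $f$, where $\inf_nf(n)/n=0$. Then $\mathcal K$ is everywhere finite, the game is enumerable, and every $S_F$ is convex.*

*Proof.* For admissible $g$, the function $\boldsymbol y\mapsto g[\boldsymbol y]$ is a superloss process. Thanks to $\gamma_0$, we can choose $g$ finite on any given finite set. Hence $\mathcal K$ is finite.

For $u\in\mathbb R^F$ consider the condition
$$\text{there is }n\ge1\text{ such that }\mathcal K(\boldsymbol y)<u[\boldsymbol y]\text{ for all }\boldsymbol y\in F^n. \tag{7}$$
It implies that $s<u$ on $F$ for some $s\in S$. Otherwise, by (1), every $\boldsymbol x$ has a continuation $\omega\in F$ with $\mathcal K(\boldsymbol x\omega)\ge\mathcal K(\boldsymbol x)+u(\omega)$. Following these continuations from $\Lambda$ contradicts (7).

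Let $g$ be elementary and finite exactly on $F$. We have just seen that (7) for $g$ implies admissibility. Conversely, if $g$ is admissible, so is $g-\varepsilon$ for a small rational $\varepsilon>0$. Then $\mathcal K(\boldsymbol y)\le g[\boldsymbol y]-\varepsilon n+Cf(n)$ on $F^n$, which yields (7). Since (7) is a recursively enumerable condition on $g$, the game is enumerable.

Finally, let $u,u'\in S_F$ have midpoint $v$, and let $\varepsilon>0$. Choose admissible $g$ and $g'$ with $g\le u+\varepsilon$ and $g'\le u'+\varepsilon$ on $F$. For $\boldsymbol y\in F^n$,
$$\mathcal K(\boldsymbol y)\le\min(g[\boldsymbol y],g'[\boldsymbol y])+Cf(n)\le v[\boldsymbol y]+\varepsilon n+Cf(n).$$
So $v+2\varepsilon$ satisfies (7) and belongs to $S_F$. As $S_F$ is closed, it contains $v$ and is convex. □

## Appendix C: A Lower Bound for Two Strategies

Lower bounds based on two strategies and random outcomes appear in [HKW98, KVV04]. Here we use Le Cam's two-point method [LC73], with the two distributions obtained from a violation of the inclusion in (3).

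**Lemma 4.** *Let all the sets $S_F$ be convex, and let $R,m>0$. Suppose that for all $t^0,t^1\in S$ and every finite non-empty $F$ there are an integer $T\ge m$ and an everywhere finite process $P$ such that*
$$P(\boldsymbol y)\le\min(t^0[\boldsymbol y],t^1[\boldsymbol y])+R\quad\text{for all }\boldsymbol y\in F^T.$$
*Then $\Delta(16R)\le4R/m$.*

*Proof.* Put $r=16R$ and $\delta=r/(4m)$. Assume that $g+\delta\notin S$, where $g=M_r(s^0,s^1)$ for some $s^0,s^1\in S$. We use the convention $0\cdot\infty=0$.

**Separation.** The closed sets $\{s\in S\mid s(\omega)\le g(\omega)+\delta\}$, $\omega\in\Omega$, have empty intersection. By compactness there is a finite non-empty $F$ on which $g$ is finite and such that the restriction of $g+\delta$ is not in $S_F$. Separate this point strictly from $S_F$.

Increasing a coordinate never leads out of $S_F$, so the separating functional is non-negative. Normalizing it, we obtain a probability distribution $p$ on $F$ such that
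$$\langle p,u\rangle>\langle p,g\rangle+\delta\quad\text{for all }u\in S_F. \tag{8}$$
All scalar products are sums over $F$.

**Two distributions.** On $F$ put $w_i=\frac12e^{(g-s^i)/r}$ for $i=0,1$. Then $w_0+w_1=1$. By Pinsker's inequality,
$$w_0s^0+w_1s^1=g-r\sum_iw_i\ln(2w_i)\le g-\frac r2(w_0-w_1)^2. \tag{9}$$
Let $v=\langle p,(w_0-w_1)^2\rangle\in[0,1]$ and $\pi_i=\langle p,w_i\rangle$. Choose distributions $q_i$ on $F$ with $\pi_iq_i=pw_i$; if $\pi_i=0$, any $q_i$ will do. Since $\sqrt{\pi_0\pi_1}\le1/2$,
$$\sum_{\omega\in F}\sqrt{q_0(\omega)q_1(\omega)}\ge\langle p,2\sqrt{w_0w_1}\rangle=\left\langle p,\sqrt{1-(w_0-w_1)^2}\right\rangle\ge1-v .$$
Extend $q_i$ to strings as a product distribution and put $\theta=(1-v)^2$. The Cauchy–Schwarz inequality gives, for $k\ge0$,
$$\sum_{\boldsymbol y\in F^k}\min(q_0(\boldsymbol y),q_1(\boldsymbol y))\ge\frac12\Biggl(\sum_{\boldsymbol y\in F^k}\sqrt{q_0(\boldsymbol y)q_1(\boldsymbol y)}\Biggr)^2\ge\frac{\theta^k}2, \tag{10}$$
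where $\theta^0=1$.

**One trial.** Let $t^i$ minimize $\langle q_i,\cdot\rangle$ on the compact set $S$. The minimum is finite. For $u\in S_F$ put $E_i(u)=\langle q_i,u\rangle-\langle q_i,t^i\rangle\ge0$. Using $\pi_0q_0+\pi_1q_1=p$, the minimality of $t^i$, (8), and (9), we get
$$E_0(u)+E_1(u)\ge\sum_i\pi_iE_i(u)\ge\langle p,u\rangle-\langle p,w_0s^0+w_1s^1\rangle>\delta+\frac{rv}2=\frac r4\left(\frac1m+2v\right). \tag{11}$$

**Many trials.** Take $T$ and $P$ as in the hypothesis for $t^0$, $t^1$, and $F$. The vectors $u_{\boldsymbol y}=(P(\boldsymbol y\omega)-P(\boldsymbol y))_{\omega\in F}$ belong to $S_F$. Averaging $P(\boldsymbol y)\le t^i[\boldsymbol y]+R$ over $F^T$ with respect to $q_i$ yields
$$R\ge\sum_{k=0}^{T-1}\sum_{\boldsymbol y\in F^k}q_i(\boldsymbol y)E_i(u_{\boldsymbol y}),\qquad i=0,1.$$
Add these inequalities and apply (10) and (11). With $\Sigma=\sum_{k=0}^{T-1}\theta^k$ we obtain
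$$2R>\frac r8\left(\frac1m+2v\right)\Sigma .$$
But $\Sigma/m\ge\Sigma/T\ge\theta^T$ and $2v\Sigma\ge(1-\theta)\Sigma=1-\theta^T$. Hence $2R>r/8=2R$, a contradiction. □

## Appendix D: Proof of the Necessity of the Criterion

Let $\mathcal K$ be a complexity up to $f$, where $\inf_nf(n)/n=0$. By Lemma 3 the game is enumerable. We show in three stages that $\rho=O(f)$.

**Code words.** We construct a decidable prefix-free set $Z$ of non-empty strings. To each $\boldsymbol z\in Z$ we computably attach elementary vectors $g^0_{\boldsymbol z},g^1_{\boldsymbol z},g^2_{\boldsymbol z}$, so that the following holds for some $n_0$.

> For all $n\ge n_0$, all $t^0,t^1\in S$, and every finite non-empty $F$, there is $\boldsymbol z\in Z$ with $|\boldsymbol z|\le n/2$ whose three vectors are admissible and satisfy
> $$\min_{i=0,1,2}g^i_{\boldsymbol z}[\boldsymbol y]\le\min(t^0[\boldsymbol y],t^1[\boldsymbol y])+1 \tag{12}$$
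> for all strings $\boldsymbol y$ over $F$ of length at most $n$.

If $\Omega$ is infinite, let $Z$ consist of the one-letter strings, and let the attached triples run through all triples of elementary vectors. Given $n,t^0,t^1,F$, choose for $i=0,1$ a rational $g^i(\omega)\in(t^i(\omega),t^i(\omega)+1/n]$ whenever $\omega\in F$ and $t^i(\omega)$ is finite. Set the other coordinates to $+\infty$ and let $g^2=g^1$. This triple is as required, and $n_0=2$.

If $\Omega$ is finite, let the integer $B$ exceed every $\lambda(\omega,\gamma_0)$, and put
$$V_n=\{j/n\mid 1\le j\le Bn^2\}\cup\{+\infty\}.$$
A number $n$ together with two vectors $g^0,g^1\in V_n^\Omega$ can be encoded by a binary string $\boldsymbol u$ of length $O(\log n)$. Let $Z$ consist of the corresponding words $1^{|\boldsymbol u|}0\boldsymbol u$. Attach to such a word the vectors $g^0$, $g^1$, and the constant vector $g^2=B$. For large $n$ the word has length at most $n/2$.

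Given $t^0$ and $t^1$, let $g^i(\omega)$ be the least element of $V_n$ exceeding $t^i(\omega)$ if $t^i(\omega)<Bn$, and $+\infty$ otherwise. All three vectors are admissible. If $t^i<Bn$ on every letter of $\boldsymbol y$, then $g^i[\boldsymbol y]\le t^i[\boldsymbol y]+1$. If not, then $g^2[\boldsymbol y]\le Bn\le t^i[\boldsymbol y]$. This proves (12).

**Three competitors.** Let $\hat g^i_{\boldsymbol z}$ equal $g^i_{\boldsymbol z}$ if this vector is admissible, and be identically $+\infty$ otherwise. In both cases it is a superprediction. By enumerability, its coordinates are uniformly semicomputable from above. For $i=0,1,2$ define
$$L^i(\boldsymbol x)=\begin{cases}\mathcal K(\boldsymbol z)+\hat g^i_{\boldsymbol z}[\boldsymbol y]&\text{if }\boldsymbol x=\boldsymbol z\boldsymbol y\text{ with }\boldsymbol z\in Z,\\ \mathcal K(\boldsymbol x)&\text{if no prefix of }\boldsymbol x\text{ lies in }Z.\end{cases}$$
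These functions are semicomputable from above. They agree with $\mathcal K$ up to and including the code words, and afterwards grow by superpredictions. They are therefore superloss processes.

By (2) there is a single constant $C>0$ such that
$$\mathcal K(\boldsymbol z\boldsymbol y)-\mathcal K(\boldsymbol z)\le\min_{i=0,1,2}\hat g^i_{\boldsymbol z}[\boldsymbol y]+Cf(|\boldsymbol z\boldsymbol y|) \tag{13}$$
for all $\boldsymbol z\in Z$ and all $\boldsymbol y$.

**The bound on the rate.** Fix $n\ge n_0$. Given $t^0$, $t^1$, and $F$, choose $\boldsymbol z$ as in (12). The function $P(\boldsymbol y)=\mathcal K(\boldsymbol z\boldsymbol y)-\mathcal K(\boldsymbol z)$ is an everywhere finite process. By (12) and (13), it satisfies the hypothesis of Lemma 4 with
$$T=n-|\boldsymbol z|,\qquad m=n/2,\qquad R=Cf(n)+1 .$$
The sets $S_F$ are convex by Lemma 3. Therefore $\Delta(16R)\le8R/n$, and
$$\rho(n)\le24\,(Cf(n)+1).$$
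For $n<n_0$ we have $\rho(n)\le\rho(n_0)f(n)$. This proves the 'only if' part of Theorem 1. □

## Appendix E: Proof of the Sufficiency of the Criterion

Fix a standard effective list $U_1,U_2,\ldots$ of all functions $\Omega^*\to[-\infty,+\infty]$ semicomputable from above, in which each function occurs infinitely often. Let $U_{i,k}$ be the approximation to $U_i$ after $k$ steps. It is rational on an explicitly given finite set, equals $+\infty$ elsewhere, and decreases to $U_i$ as $k\to\infty$.

Let $L_\infty$ be the process equal to $+\infty$ on all non-empty strings. The following lemma is a version of the enumeration argument of [ZL70, VW98].

**Lemma 5.** *In an enumerable game, all superloss processes can be arranged in a sequence $L_1,L_2,\ldots$ that is uniformly semicomputable from above.*

*Proof.* Call a function $\varphi$ on $\Omega^*$ a *table* if:

- $\varphi(\Lambda)=0$;
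- $\varphi$ is rational on a finite prefix-closed set $X$ and equals $+\infty$ elsewhere;
- for every $\boldsymbol x\in X$, the vector $\omega\mapsto\varphi(\boldsymbol x\omega)-\varphi(\boldsymbol x)$ is admissible.

Tables are processes, and they can be enumerated.

Fix $i$ and put $\varphi_0=L_\infty$. At stage $k\ge1$ search for a table $\varphi_k$ such that, on non-empty strings,
$$\varphi_k\le\min(\varphi_{k-1},U_{i,k}+1/k),\qquad \varphi_k>U_i\text{ wherever }\varphi_k\text{ is finite}.$$
These conditions are recursively enumerable. Let $L_i$ be the infimum of $\varphi_0$ and the tables found, whether or not all stages terminate. It is uniformly semicomputable from above, and it is a process by Lemma 1.

Suppose that $U_i$ is a superloss process. We check that every stage terminates, which gives $L_i=U_i$. Let $X$ consist of the prefixes of the strings where $\varphi_{k-1}$ or $U_{i,k}$ is finite. Then $U_i$ is finite on $X$. For non-empty $\boldsymbol x\in X$ choose a rational $\varphi_k(\boldsymbol x)$ with
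$$(|\boldsymbol x|-1)\varepsilon<\varphi_k(\boldsymbol x)-U_i(\boldsymbol x)<|\boldsymbol x|\varepsilon .$$
Within $X$ the increments of $\varphi_k$ strictly exceed those of $U_i$, so these values define a table. For small $\varepsilon>0$ it meets the conditions of the search. □

Now let the game be enumerable, let $f$ be semicomputable from above, and let $\rho\le cf$ for an integer $c\ge1$. We combine a variable learning rate, as in [KV08], with the doubling device of [CBFH+97].

**The schedule.** For $k\ge0$ let
$$N_k=\sup\{n\ge1\mid cf(n)<2^k\}\in\{0,1,\ldots,+\infty\},$$
where $\sup\varnothing=0$. If $cf(n)<2^k$, then (4) and the monotonicity of $\Delta$ give $\Delta(2^k)<2^k/n$. Hence $\Delta(2^k)\le2^k/N_k$ whenever $N_k\ge1$.

For $n\ge1$ let $k(n)$ be the least $k$ with $N_k\ge n$, and put
$$r(n)=2^{k(n)},\qquad D(n)=2\sum_{k=0}^{k(n)}2^k\min(1,n/N_k).$$
Here $n/0=+\infty$ and $n/\infty=0$. Set $r(0)=r(1)$ and $D(0)=0$. The sequence $r(n)$ is non-decreasing, and for $n\ge1$
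$$r(n)\le2cf(n),\qquad D(n)\le4r(n),\qquad D(n)-D(n-1)\ge\frac{2r(n)}{N_{k(n)}}\ge2\Delta(r(n)). \tag{14}$$
The bound on the increment comes from the term $k=k(n)$, since the other terms do not decrease.

The numbers $N_k$ have uniformly computable non-decreasing integer approximations. Substituting them gives approximations to $r(n)$ and $D(n)$ that are defined from some step on and decrease to the true values. So $r$ and $D$ are semicomputable from above.

**Merging two processes.** For processes $A$ and $A'$ define
$$(A\oplus A')(\boldsymbol x)=M_{r(|\boldsymbol x|)}(A(\boldsymbol x),A'(\boldsymbol x))+D(|\boldsymbol x|).$$
We claim that this is a process. It vanishes at $\Lambda$. Let $|\boldsymbol x|=n-1$ and $r=r(n)$, and let $s$ and $s'$ satisfy (1) for $A$ and $A'$ at $\boldsymbol x$.

If both processes are infinite at $\boldsymbol x$, they are infinite at all its continuations, and (1) holds. Otherwise put $w=e^{-A(\boldsymbol x)/r}/(e^{-A(\boldsymbol x)/r}+e^{-A'(\boldsymbol x)/r})$. Then
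$$M_r(A(\boldsymbol x\omega),A'(\boldsymbol x\omega))\ge M_r(A(\boldsymbol x),A'(\boldsymbol x))+M_r^w(s(\omega),s'(\omega)).$$
Since $M_{r(n)}\ge M_{r(n-1)}$, it follows from (14) that
$$(A\oplus A')(\boldsymbol x\omega)\ge(A\oplus A')(\boldsymbol x)+M_r^w(s(\omega),s'(\omega))+2\Delta(r).$$
Lemma 2 now proves the claim. Also, on strings of length $n\ge1$,
$$A\oplus A'\le\min(A,A')+r(n)\ln2+D(n)\le\min(A,A')+10cf(n). \tag{15}$$

**Merging all processes.** With the sequence from Lemma 5, put
$$\mathcal K_j=L_1\oplus(L_2\oplus(\cdots\oplus(L_j\oplus L_\infty)\cdots)).$$
The operation $\oplus$ is monotone, so these processes form a non-increasing sequence. They are uniformly semicomputable from above, since $M_r(a,b)+D$ is computable, continuous, and non-decreasing in each of $a$, $b$, $r$, and $D$.

By Lemma 1, $\mathcal K=\inf_j\mathcal K_j$ is a superloss process. Applying (15) $i$ times gives
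$$\mathcal K(\boldsymbol x)\le L_i(\boldsymbol x)+10\,c\,i\,f(|\boldsymbol x|)$$
for all $i$ and all $\boldsymbol x\ne\Lambda$. This proves the 'if' part of Theorem 1. □

## Appendix F: Games with a Prescribed Rate

*Proof of Theorem 2.* Extend $h$ to $[1,+\infty)$ by linear interpolation. Then $h(x)$ is still non-decreasing and $h(x)/x$ non-increasing. Put $G(\gamma)=\gamma h(1/\gamma)$ and $G(0)=0$. The function $G$ is continuous and non-decreasing on $[0,1]$ and linear on each interval $[1/(n+1),1/n]$. Away from the endpoints of these intervals, $0\le G'(\gamma)\le h(1/\gamma)$.

Take $\Gamma=[0,1]$ and
$$\lambda(0,\gamma)=G(\gamma),\qquad\lambda(1,\gamma)=\int_\gamma^1\frac{G'(u)}u\,du .$$
Both functions are continuous as maps into $[0,+\infty]$, and both are finite for $\gamma>0$.

**The upper bound.** Fix $n$ and let $r=2h(n)$. On $[1/n,1]$ consider
$$X=e^{-\lambda(0,\gamma)/r},\qquad Y=e^{-\lambda(1,\gamma)/r},\qquad\sigma=\frac{Y}{\gamma X}.$$
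Except at finitely many points,
$$X'\le0,\qquad Y'=-\sigma X',\qquad(\ln\sigma)'=\frac1\gamma\left(\frac{(1+\gamma)G'(\gamma)}r-1\right)\le0 .$$
Given $\gamma_1,\gamma_2\in[1/n,1]$, choose $\gamma_*$ between them with $X(\gamma_*)=(X(\gamma_1)+X(\gamma_2))/2$. The function $Y+\sigma(\gamma_*)X$ has derivative $(\sigma(\gamma_*)-\sigma)X'$, so it is maximal at $\gamma_*$. Hence $Y(\gamma_*)\ge(Y(\gamma_1)+Y(\gamma_2))/2$, and
$$\lambda(\cdot,\gamma_*)\le M_r(\lambda(\cdot,\gamma_1),\lambda(\cdot,\gamma_2)).$$
Replacing an arbitrary $\gamma\in[0,1]$ by $\max(\gamma,1/n)$ increases neither loss by more than $G(1/n)=h(n)/n$. Thus $\Delta(r)\le h(n)/n$ and $\rho(n)\le3h(n)$.

**The lower bound.** Let $t=\lambda(\cdot,1/n)$. The function $n\lambda(0,\gamma)+\lambda(1,\gamma)$ has derivative $G'(\gamma)(n-1/\gamma)$ and so is minimal at $1/n$. Therefore
$$nu(0)+u(1)\ge nt(0)+t(1)\quad\text{for all }u\in S .$$
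The vector $s=(0,+\infty)$ is a superprediction, and $M_r(s,t)\le(t(0)/2,\;t(1)+r\ln2)$ for every $r$. Substituting $u=M_r(s,t)+\Delta(r)$, we find
$$r\ln2+(n+1)\Delta(r)\ge nt(0)/2=h(n)/2 .$$
Hence $\rho(n)\ge h(n)/4$.

**Complexity.** If $h$ is computable, the losses are computable at rational $\gamma\in(0,1]$. By continuity such predictions suffice to witness admissibility, so the game is enumerable. Theorem 1 gives a complexity up to $h$, and hence up to every $f$ with $h=O(f)$.

Conversely, suppose that complexity up to $f$ exists. If $\inf_nf(n)/n=0$, then $h=O(f)$ by Theorem 1. Otherwise this follows from $h(n)\le h(1)n$. □

## Appendix G: A Game That Does Not Attain Its Rate

*Proof of Theorem 3.* We wait until a candidate for complexity has come close to the zero process, and only then add new superpredictions. The argument uses a tension known from prediction with expert advice [EKMW08]: staying very close to one strategy makes it costly to compete with the others.

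**The game.** Name the outcomes $a_1,b_1,a_2,b_2,\ldots$, and let $U_j$ be the list from Appendix E. Starting from $r_0=n_0=1$, define
$$c_j=jr_{j-1},\quad r_j=3^jc_j,\quad \varepsilon_j=1/n_{j-1},\quad n_j=jr_jn_{j-1},\quad p_j=e^{-\varepsilon_j/r_j}.$$
Call $j$ *active* if $U_j(\boldsymbol y)<c_j$ for all $\boldsymbol y\in\{a_j,b_j\}^{n_j}$. The set of active indices is recursively enumerable.

For inactive $j$ let $S_j=[0,+\infty]^2$. For active $j$ let
$$S_j=\{(u,v)\in(-\infty,+\infty]\times[0,+\infty]\mid p_je^{-u/r_j}+(1-p_j)e^{-v/r_j}\le1\}.$$
The latter set contains $[0,+\infty]^2$ and the point $(-\varepsilon_j,+\infty)$, and it lies in $[-\varepsilon_j,+\infty]\times[0,+\infty]$.

Let $\Gamma=S$ consist of the vectors $s$ with $(s(a_j),s(b_j))\in S_j$ for all $j$, and let $\lambda(\omega,s)=s(\omega)$. This set is closed, contains $0$, and is bounded below by $-1$.

The game is enumerable. Indeed, admissibility of an elementary vector involves only finitely many blocks. In block $j$ its coordinates $(u,v)$ must satisfy one of two conditions: either both are positive, or $j$ is active, $v>0$, and the inequality defining $S_j$ is strict.

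**The rate.** The defect of $S$ is the supremum of the defects of its blocks. An inactive block has defect $0$. An active block has defect at most $\varepsilon_j$ for every $r$, and defect $0$ for $r\ge r_j$. Hence $\Delta(r)\to0$, so that $\rho(n)=o(n)$.

Since $\varepsilon_i\le1/n_j$ for $i>j$, we also have
$$\rho(n_j)\le2r_j\ \text{ for all }j,\qquad\rho(n_j)\le2r_{j-1}\ \text{ for inactive }j. \tag{16}$$

**The contradiction.** Let $t(b_j)=+\infty$ for all $j$. Let $t(a_j)=-\varepsilon_j$ for active $j$ and $t(a_j)=0$ for inactive $j$. Both $t[\boldsymbol x]$ and the zero function are superloss processes. If $\mathcal K$ is a complexity up to $\rho$, there is $C>0$ with
$$\mathcal K(\boldsymbol x)\le\min(0,t[\boldsymbol x])+C\rho(|\boldsymbol x|)\quad\text{for all }\boldsymbol x\ne\Lambda. \tag{17}$$

Choose $j>2C+1$ with $U_j=\mathcal K$. If $j$ were inactive, (16) and (17) would give $\mathcal K\le2Cr_{j-1}<c_j$ on all strings of length $n_j$, making $j$ active. So $j$ is active.

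Draw $n_j$ letters independently, each equal to $a_j$ with probability $p_j$ and to $b_j$ otherwise. By (1) and the definition of $S_j$, the expectation of $e^{-\mathcal K/r_j}$ on the resulting string is at most $1$.

The string $\boldsymbol a$ consisting of $n_j$ letters $a_j$ has probability $p_j^{n_j}=e^{-j}$. On each of the other strings, $e^{-\mathcal K/r_j}\ge1-c_j/r_j\ge1-e^{-j}$. Therefore
$$e^{-j}e^{-\mathcal K(\boldsymbol a)/r_j}\le1-(1-e^{-j})^2\le2e^{-j},$$
and so $\mathcal K(\boldsymbol a)\ge-r_j\ln2$. On the other hand, $t[\boldsymbol a]=-jr_j$, and (16) and (17) give $\mathcal K(\boldsymbol a)\le(2C-j)r_j<-r_j$. This contradiction proves the theorem. □
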